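# How Far Can MMD Adapt to Norms? Lower Bounds for Kernel Distributional Closeness Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly can the maximum mean discrepancy (MMD) be rescaled by the norms of the two mean embeddings before closeness testing becomes harder? The norm-adaptive MMD (NAMMD) of Zhou et al. (2025) is one such rescaling. We study all of them, requiring finite-sample error control uniformly over distributions and at every tolerance. Our kernels are continuous, nonnegative, equal to one on the diagonal and vanishing at infinity.

Write $M$ for the MMD and $r,s$ for the norms. Among functions of $(M,r,s)$ that vanish for equal distributions and can be tested with a gap of order $m^{-1/2}$ from $m$ samples, there is a largest one up to a constant factor:
$$
D_1=\frac{M}{\sqrt{M+r(1-r)+s(1-s)}}.
$$
It lies between constant multiples of $\mathrm{NAMMD}^{1/2}$ and $\mathrm{NAMMD}^{1/4}$, and both orders occur. Replacing $M$ under the root by $M^\gamma$, with $1\le\gamma\le2$, gives a minimax gap of order $m^{1/2-1/\gamma}$. Thus closeness testing fails at $\gamma=2$, although two-sample testing keeps its parametric rate.

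For a subclass containing the Gaussian, Laplace, Mahalanobis and deep kernels of Zhou et al., we also determine the minimax gap of every Borel function of $(M,r,s)$ up to universal constants. It is a modulus of continuity over explicit three-dimensional boxes.

## 1. Introduction

A shift between training and test data need not be harmful if it is small. *Distribution closeness testing* (DCT) therefore asks whether a discrepancy exceeds a tolerance $\epsilon$, whereas *two-sample testing* (TST) asks whether two distributions differ at all. In DCT the discrepancy defines the hypotheses. It should be large for pairs that are easy to tell apart, and it must also be testable.

Zhou et al. (2025) observed that pairs with equal MMD can differ in how easily they are distinguished, and related this to the norms of their mean embeddings. They introduced NAMMD, which divides the squared MMD by a function of these norms. Their test detects an excess $\delta$ over the tolerance from $O(\delta^{-2})$ samples.

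**What NAMMD Leaves Open.** The denominator of NAMMD varies by at most a factor of two. One could adapt much more strongly, but the resulting discrepancy might no longer be testable. Existing lower bounds do not locate this limit. They concern MMD itself (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026) or Gaussian observations (Blanchard and Fermanian, 2021). The general characterizations of Donoho and Liu (1991) and Polyanskiy and Wu (2019) concern affine functionals. A norm-adaptive discrepancy is a possibly nonsmooth function of three quadratic functionals.

**The Limit of Norm Adaptation.** We measure testability by the smallest gap between the hypotheses that can be resolved at every tolerance, uniformly over distributions. For the kernels of Definition 1, we prove the following.

- For ordered mixtures, which include all four kernel families used by Zhou et al., one formula gives the minimax gap of every norm-adaptive discrepancy. One plug-in procedure attains it (Theorem 8).
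- For all admissible kernels, $D_1$ has a gap of the same order as NAMMD. Up to a constant, it dominates every norm-adaptive discrepancy that has this gap and vanishes for equal distributions (Theorems 9 and 10).
- Past this point the rate deteriorates continuously along the family $D_\gamma$. At its endpoint DCT is impossible, while TST keeps the parametric rate (Theorems 9 and 11).

The characterization rests on two ingredients. The first is an inequality showing that nearly parallel mean embeddings constrain the feature covariance in all perpendicular directions. The second is a construction showing that two atoms and a diffuse component realize every fluctuation this inequality allows. Appendix A discusses earlier work and borrowed ideas.

## 2. Preliminaries

**Kernels.** We normalize the kernel bound to one.

**Definition 1.** A positive-definite kernel $\kappa$ on $\mathbb R^d$ is *admissible* if it is continuous, $0\le\kappa\le1=\kappa(x,x)$, and $\kappa(x,y)\to0$ as $\|y\|\to\infty$ for each $x$. An admissible kernel is an *ordered mixture* if
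$$
\kappa=\int\kappa_t\,d\pi(t),\qquad \kappa_t(x,y)=\exp\big(-\tfrac12\|\varphi_t(x)-\varphi_t(y)\|^2\big).
$$
Here $\pi$ is a probability measure, each $\varphi_t$ maps into a Hilbert space, and of any two components one dominates the other pointwise.

Gaussian and Mahalanobis kernels have one component. So does the Laplace kernel, since $\|x-y\|_1$ is a squared Hilbert distance (Schoenberg, 1938). The deep kernel of Liu et al. (2020), with a continuous network, has two ordered components. Gaussian scale mixtures that vanish at infinity, such as Matérn kernels, also qualify.

**MMD and NAMMD.** Let $\Phi(x)=\kappa(\cdot,x)$ and $\mu_P=E_P\Phi(X)$. Write
$$
r=\|\mu_P\|,\qquad s=\|\mu_Q\|,\qquad M=\|\mu_P-\mu_Q\|,\qquad \omega=r(1-r)+s(1-s).
$$
Then $M$ is the MMD (Gretton et al., 2012), and $\mathrm{NAMMD}=M^2/(4-r^2-s^2)$. For admissible kernels, $r,s\in(0,1]$ and the angle $\theta$ between the embeddings lies in $[0,\pi/2]$.

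**Distribution Closeness Testing.** We observe independent i.i.d. samples of size $m$ from $P$ and from $Q$.

**Definition 2.** The *minimax gap* $\mathrm{gap}_F(m,\alpha)$ of a discrepancy $F$ is the infimum of those $\delta>0$ for which, for every $\epsilon$, some test of
$$
H_0:F(P,Q)\le\epsilon\qquad\text{against}\qquad H_1:F(P,Q)\ge\epsilon+\delta
$$
has both error probabilities at most $\alpha$, uniformly over $(P,Q)$.

**Why Every Tolerance Matters.** Zhou et al. take $\epsilon$ to be the discrepancy of a reference pair, so any value of $F$ may occur. To restrict $[\epsilon,\epsilon+\delta]$ to a given interval, apply the definition to $F$ clipped to that interval.

**Conventions.** Throughout,
$$
0<\alpha\le0.05,\qquad L=\log(1/\alpha),\qquad m\ge18L,\qquad h=\sqrt{L/m}.
$$
The letter $C$ and the constants in $\lesssim$ and $\asymp$ are universal. In particular, they do not depend on the kernel, the dimension or $F$. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

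## 3. Norm-Adaptive DCT

**Discrepancies and Their Moduli.** The triples $(M,r,s)$ and $(r,s,\theta)$ determine each other. The second is more convenient.

**Definition 3.** The *profile* of $(P,Q)$ is $G=(r,s,\theta)$. A triple is *attainable* if it is the profile of some pair, and *interior* if it lies in $(0,1)^2\times(0,\pi/2)$. A *norm-adaptive discrepancy* is any real Borel function $F$ of the profile.

Besides MMD and NAMMD, our main examples are
$$
D_\gamma=\frac{M}{\sqrt{M^\gamma+\omega}},\qquad 0<\gamma\le2,
$$
with $D_\gamma=0$ when $M=0$.

**Definition 4.** For $G=(r,s,\theta)$, put $u=\min(r,s)$, $v=\max(r,s)$ and
$$
W=\min\{1-u,\ \ 1-v+\sin\theta,\ \ \cos\theta\}.
$$
The *box* $B(G,\eta)$ consists of all $(r',s',\theta')$ such that
$$
\begin{aligned}
|r'-r|&\le\eta\sqrt{r(1-r)}+\eta^2,\\
|s'-s|&\le\eta\sqrt{s(1-s)}+\eta^2,\\
u\,|\theta'-\theta|&\le\eta\sqrt{uW}+\eta^2.
\end{aligned}
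$$
The *box modulus* of $F$ is
$$
\Omega_F(\eta)=\sup\{|F(G')-F(G)|:\ G,G'\text{ attainable},\ G'\in B(G,\eta)\}.
$$

**Estimating the Profile.** Split each sample into $k=\lceil8L\rceil$ blocks of size $2n$, where $n=\lfloor m/(2k)\rfloor$. Then $n\ge1$ and $n^{-1/2}\le6h$. The two halves of a block give independent empirical embeddings $\hat\mu_P,\hat\mu_P',\hat\mu_Q,\hat\mu_Q'$. Define nonnegative numbers by
$$
\hat r^2=\langle\hat\mu_P,\hat\mu'_P\rangle,\qquad
\hat s^2=\langle\hat\mu_Q,\hat\mu'_Q\rangle,\qquad
\hat c=\langle\hat\mu_P,\hat\mu_Q\rangle,
$$
$$
\hat A^2=\big(\hat r^2\hat s^2-\langle\hat\mu_P,\hat\mu'_Q\rangle\langle\hat\mu_Q,\hat\mu'_P\rangle\big)_+.
$$
Here $\hat c$ estimates $c=rs\cos\theta$, and $\hat A$ estimates the area $A=rs\sin\theta$.

Let $\hat\theta$ be the polar angle of $(\hat c,\hat A)$, or zero if this vector vanishes. Obtain an interior triple $\hat G$ by clipping each coordinate of $(\hat r,\hat s,\hat\theta)$ to lie at least $1/(4n)$ from the ends of its range.

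**Testing Procedure.** Reject $H_0$ if the median of the $k$ values $F(\hat G)$ exceeds $\epsilon+\delta/2$. The triples $\hat G$ take $O(m^2)$ kernel evaluations and do not depend on $F$, $\epsilon$ or $\delta$.

## 4. Theoretical Analysis

Proofs are in Appendix B. We begin with the inequality responsible for the middle term of $W$. Let $\Gamma_P=E_P[\Phi(X)\otimes\Phi(X)]$.

**Lemma 5.** Let $\kappa$ be an ordered mixture, and let $\Pi$ be the orthogonal projection onto $\mu_Q^\perp$. For all $P,Q$,
$$
\|\Pi\Gamma_P\Pi\|_{\rm HS}\le104\,r\,(1-s+\sin\theta).
$$

Thus, if $Q$ is concentrated and the embeddings are nearly parallel, the perpendicular covariance of $P$ is small even when its total variance is large. This yields the accuracy of our estimator.

**Lemma 6.** For an ordered mixture and any pair with profile $G$, we have $\hat G\in B(G,C/\sqrt n)$ with probability at least $3/4$.

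Next we show that the boxes cannot be shrunk. Call two profiles *$\eta$-linked* if they are attained by pairs $(P,Q)$ and $(P',Q')$ with $H(P,P')\le\eta$ and $H(Q,Q')\le\eta$. The Hellinger modulus $\Lambda_F(\eta)$ is the supremum of $|F(G)-F(G')|$ over $\eta$-linked profiles.

**Lemma 7.** For an admissible kernel, every interior triple is attainable. Moreover, $\Omega_F(\eta)\le11\,\Lambda_F(C\eta)$ for every norm-adaptive $F$ and every $\eta>0$.

These lemmas give the characterization.

**Theorem 8.** For every ordered mixture and every norm-adaptive discrepancy $F$,
$$
\mathrm{gap}_F(m,\alpha)\asymp\Omega_F\Big(\sqrt{\log(1/\alpha)/m}\Big).
$$
The procedure of Section 3 attains the upper bound. The lower bound holds for every admissible kernel.

The theorem assumes no smoothness or monotonicity of $F$. It reduces a minimax problem over all pairs of distributions to an explicit calculation with a function of three variables.

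**Comparison between NAMMD and Stronger Normalizations.** The remaining results need only admissibility.

**Theorem 9.** For every admissible kernel, both $\mathrm{NAMMD}$ and $\mathrm{NAMMD}^{1/2}$ have minimax gap of order $h$, and
$$
\mathrm{gap}_{D_\gamma}(m,\alpha)\asymp
\begin{cases}
h,&0<\gamma\le1,\\
h^{2/\gamma-1},&1\le\gamma\le2.
\end{cases}
$$

The threshold at $D_1$ holds beyond this family.

**Theorem 10.** Let $\kappa$ be admissible, and let $F$ be norm-adaptive with $F(P,P)=0$ for all $P$. Then
$$
\mathrm{gap}_F(m,\alpha)\gtrsim\sup_{P,Q}\frac{|F(P,Q)|}{1+D_1(P,Q)/h}.
$$
In particular, if $\mathrm{gap}_F(m,\alpha)\le Kh$ for some fixed $\alpha$ and infinitely many $m$, then
$$
|F(P,Q)|\le CK\,D_1(P,Q)\qquad\text{for all }P,Q.
$$

So $D_1$ is optimal at all pairs simultaneously, up to a universal factor. Since $M+\omega<2$ and $M^2/4\le\mathrm{NAMMD}\le M^2/2$,
$$
\mathrm{NAMMD}^{1/2}\le D_1\le\sqrt2\,\mathrm{NAMMD}^{1/4}.\tag{1}
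$$
Norm adaptation can therefore enlarge the discrepancy from order $M$ to order $\sqrt M$ without changing the testing rate. It can go no further.

## 5. Examples

**Where the Improvement Occurs.** If the norms stay away from $0$ and $1$, then $D_1\asymp M$ and the left side of (1) has the correct order. For two point masses, $\omega=0$ and $D_1=\sqrt M$, so the right side has the correct order.

Diffuse distributions give the same improvement. Take $\kappa(x,y)=e^{-\|x-y\|^2/2}$, $P=\mathcal N(0,I_d/2)$ and $Q=\mathcal N(e_1,I_d/2)$. Gaussian integration gives $r=s=2^{-d/4}$ and $\cos\theta=e^{-1/4}$. Hence
$$
\mathrm{NAMMD}^{1/2}\asymp2^{-d/4},\qquad D_1\asymp2^{-d/8}.
$$
The minimax gap falls below the discrepancy of this pair at $m\asymp2^{d/2}L$ for $\mathrm{NAMMD}^{1/2}$, and at $m\asymp2^{d/4}L$ for $D_1$.

**DCT versus TST.** The signal-to-noise discrepancy $D_2\in[0,1]$ separates the two problems.

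**Theorem 11.** Let $\kappa$ be admissible.

1. For $0<\delta\le1$, one can test $P=Q$ against $D_2\ge\delta$ with both errors at most $\alpha$ from $O(L/\delta^2)$ samples.
2. For every $0<\epsilon<1$ and every sample size, every level-$\alpha$ test of $D_2\le\epsilon$ has worst-case power at most $\alpha$ against $D_2=1$.

## 6. Conclusion

For admissible kernels, $D_1$ is the strongest norm adaptation of MMD, up to constants, that keeps the parametric DCT rate at every tolerance. For ordered mixtures, the cost of any other choice is its box modulus. Sharp constants, and discrepancies that use the full covariance operators, remain to be studied.

## Appendix A. Relevant Works

Tolstikhin et al. (2016) proved that $m^{-1/2}$ is the minimax rate for estimating MMD with radial kernels. Cribeiro-Ramallo et al. (2026) extended this to general spaces. Wolfer and Alquier (2022) gave Bernstein bounds for the mean embedding in terms of the variance $1-r^2$.

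Blanchard and Fermanian (2021) studied tolerant tests for the distance between means. Their covariance-dependent upper bounds cover kernel embeddings, and their matching lower bounds are for Gaussian data. Liu and Gandy (2026) developed MMD equivalence tests. Canonne et al. (2022) and Kania et al. (2025) quantified the cost of tolerance for total variation and $\ell_p$ distances. These works fix the distance, whereas we range over a class of discrepancies.

The Hellinger modulus comes from Donoho and Liu (1991). They proved it tight for linear functionals and in three nonlinear examples. Polyanskiy and Wu (2019) obtained universal constants for affine functionals.

Several tools below are borrowed:

- Inner products of independent empirical embeddings are used in the cross-MMD of Shekhar et al. (2022).
- The bound $\|\Gamma_P\|_{\rm HS}\le r$ is the kernel analogue of the norm dependence in the $\ell_2$ tester of Chan et al. (2014).
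- The form of $D_1^2$ is that of the exponent in Bernstein's inequality.
- The contamination in Theorem 11 follows the idea of Bahadur and Savage (1956).
- The two-point method and amplification by medians are classical.

The upper bounds in Theorems 9 and 11 use only standard variance calculations. The main new steps are Lemmas 5 and 7.

## Appendix B. Detailed Proofs of Theoretical Results

Let $\Sigma_P=\Gamma_P-\mu_P\otimes\mu_P$. For any orthogonal projection $\Pi$ and independent $X,X'\sim P$,
$$
\|\Pi\Sigma_P\Pi\|_{\rm HS}^2\le\|\Pi\Gamma_P\Pi\|_{\rm HS}^2=E\langle\Pi\Phi(X),\Phi(X')\rangle^2.\tag{2}
$$
Since $\kappa^2\le\kappa$ and $\operatorname{tr}\Sigma_P=1-r^2$,
$$
\|\Gamma_P\|_{\rm HS}\le r,\qquad\|\Sigma_P\|_{\rm HS}\le\min(r,1-r^2)\le3r(1-r).\tag{3}
$$
We first record two standard lemmas.

**Lemma 12.** Let $Z,Z'$ be bounded i.i.d. Hilbert-valued vectors with mean $\nu$ and covariance $S$. Put $\sigma=\|S\|_{\rm HS}$ and $T=\langle Z,Z'\rangle$. Then
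$$
\operatorname{Var}T\le2\|\nu\|^2\sigma+\sigma^2,\qquad E\big(\sqrt{T_+}-\|\nu\|\big)^2\le3\sigma.
$$

*Proof.* We have $ET=\|\nu\|^2$ and $\operatorname{Var}T=2\langle\nu,S\nu\rangle+\sigma^2$. If $\|\nu\|^2>\sigma$, bound the squared error by $(T-ET)^2/\|\nu\|^2$. Otherwise bound it by $|T-ET|$. ∎

**Lemma 13.**

(a) $\Lambda_F(K\eta)\le\lceil2K\rceil\Lambda_F(\eta)$ for all $K,\eta>0$.

(b) $\Lambda_F(h/\sqrt8)\le\mathrm{gap}_F(m,\alpha)$.

(c) If a one-block estimator of $F$ has error at most $\rho$ with probability at least $3/4$ for every pair, then $\mathrm{gap}_F(m,\alpha)\le2\rho$.

*Proof.* (a) The great-circle arc from $\sqrt{dP}$ to $\sqrt{dP'}$ consists of root densities and has length at most $2H(P,P')$. Cut this arc, and the one for $Q,Q'$, into $\lceil2K\rceil$ equal pieces.

(b) Let $\eta=h/\sqrt8$. For pairs witnessing an $\eta$-link, the two laws of the data have Hellinger affinity at least
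$$
(1-\eta^2/2)^{2m}\ge e^{-2m\eta^2}=\alpha^{1/4}.
$$
The errors of any test sum to at least half the squared affinity (Tsybakov, 2009, Lemma 2.3), and $\sqrt\alpha/2>2\alpha$. Take $\epsilon$ to be the smaller of the two values of $F$.

(c) By Hoeffding's inequality, the median over $k$ blocks has error above $\rho$ with probability at most $e^{-k/8}\le\alpha$. For $\delta>2\rho$, threshold it at $\epsilon+\delta/2$. ∎

### B.1 Detailed Proof of Lemma 5

Both sides are continuous in $(\mu_P,\Gamma_P,\mu_Q)$. By the law of large numbers in Hilbert spaces, we may assume that $P$ and $Q$ have finite support. Only the kernel matrix on the union of the supports then matters. A mean in finite dimension lies in the convex hull of the values averaged, so we may also assume that $\pi$ has finite support.

Put $y=\|\Pi\mu_P\|=r\sin\theta$ and $\beta=y+r(1-s)$. We must prove the bound $104\beta$.

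**One component.** After applying $\varphi$, the kernel is $e^{-\|x-x'\|^2/2}$ on a Euclidean space. The function $f(z)=E_Qe^{-\|Y-z\|^2/2}$ attains its maximum. Translate a maximizer to the origin. With $w(x)=e^{-\|x\|^2/2}$, this gives
$$
E_Q[w(Y)Y]=0,\qquad E_Qw=f(0)\ge E_Qf=s^2.\tag{4}
$$
Let $\Pi_0$ project onto $\Phi(0)^\perp$. Writing $\tau=\langle x,x'\rangle$, define
$$
\begin{aligned}
k_1(x,x')&=\langle\Pi_0\Phi(x),\Phi(x')\rangle=w(x)w(x')(e^\tau-1),\\
k_2(x,x')&=w(x)w(x')(e^\tau-1-\tau).
\end{aligned}
$$
For every real $\tau$,
$$
(e^\tau-1)^2=2\int_0^\tau e^a(e^a-1)\,da\le2\max(1,e^\tau)(e^\tau-1-\tau).
$$
Also $w(x)w(x')\max(1,e^\tau)\le1$. Hence $k_1^2\le2k_2$ pointwise. The kernel $k_1-k_2$ is positive definite, so (2) gives
$$
\|\Pi_0\Gamma_P\Pi_0\|_{\rm HS}^2\le2E_{P\otimes P}k_2\le2E_{P\otimes P}k_1=2\|\Pi_0\mu_P\|^2.\tag{5}
$$

We next compare $\Pi_0$ with $\Pi$. With $a=\|x\|^2$,
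$$
k_2(x,x)=1-e^{-a}(1+a)\le2(1-e^{-a/2})^2.
$$
Indeed, both sides vanish at $a=0$, and their derivatives satisfy $ae^{-a}\le2e^{-a}(e^{a/2}-1)$. Since $k_2$ is positive definite, it follows that $k_2(x,x')\le2(1-w(x))(1-w(x'))$. By (4),
$$
\|\Pi_0\mu_Q\|^2=E_{Q\otimes Q}k_1=E_{Q\otimes Q}k_2\le2(1-s^2)^2.
$$
The norm $\|\Pi-\Pi_0\|_{\rm op}$ is the sine of the angle between $\mu_Q$ and $\Phi(0)$. Therefore
$$
\|\Pi-\Pi_0\|_{\rm op}\le\min\{1,\sqrt2(1-s^2)/s\}\le5(1-s).
$$
Combining this with (3) and (5),
$$
\|\Pi\Gamma_P\Pi\|_{\rm HS}\le\sqrt2\big(y+5r(1-s)\big)+10r(1-s)\le18\beta.\tag{6}
$$

**Several components.** If $s\le1/2$, the claim follows from (3). Assume $s>1/2$.

Represent $\Phi=(\Phi_t)_t$ in the direct sum of the component spaces, weighted by $\pi$. Write $E_t$ for the $\pi$-average, and use a subscript $t$ for quantities computed with $\kappa_t$. Put $\lambda=c/s^2\le2r$ and $d_t=\|\mu_{P,t}-\lambda\mu_{Q,t}\|$. Then
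$$
E_td_t\le y,\qquad E_t(1-s_t)\le E_t(1-s_t^2)\le2(1-s),\qquad r_t\le\lambda+d_t.
$$
Consequently
$$
E_t\,r_t(1-s_t)\le4\beta,\qquad E_t|c_t-\lambda|\le E_t\big[d_t+\lambda(1-s_t^2)\big]\le4\beta.\tag{7}
$$
Decompose $\Pi=\Pi'+\Pi''$, where $\Pi'=\bigoplus_t\Pi_t$. Then $\Pi''$ projects onto the part of $\bigoplus_t\mathbb R\mu_{Q,t}$ orthogonal to $\mu_Q$. By (2) and Minkowski's inequality, it suffices to bound the contributions of $\Pi'$ and $\Pi''$ separately.

For $\Pi'$, use Minkowski's inequality again, together with (6), (7) and $y_t\le d_t$:
$$
\|\Pi'\Gamma_P\Pi'\|_{\rm HS}\le18E_t[d_t+r_t(1-s_t)]\le90\beta.
$$

For $\Pi''$, put $f_t(x)=E_Q\kappa_t(x,Y)$, $\bar f=E_tf_t$ and $g_t=f_t/s_t$. All three take values in $[0,1]$. Comparing with the multiple $\bar f(x)\mu_Q$ of $\mu_Q$, we get, at each $x$,
$$
\|\Pi''\Phi\|^2\le E_t(g_t-s_t\bar f)^2\le E_t\big[(1-s_t)g_t+|f_t-\bar f|+(1-s_t)\bar f\big].
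$$
Integrate against $P$. Since $E_Pg_t\le r_t$ and $E_P\bar f\le r$, the first and third terms contribute at most $4\beta$ and $2\beta$.

The components are ordered, so $f_t-f_{t'}$ has constant sign and $E_P|f_t-f_{t'}|=|c_t-c_{t'}|$. The middle term therefore contributes at most $2E_t|c_t-\lambda|\le8\beta$. Hence
$$
\|\Pi''\Gamma_P\Pi''\|_{\rm HS}\le E_P\|\Pi''\Phi\|^2\le14\beta.
$$
The total is $104\beta$. ∎

### B.2 Detailed Proof of Lemma 6

Put $\eta=n^{-1/2}$, and assume by symmetry that $r\le s$. Clipping moves each coordinate by less than $\eta^2$, so it only affects the constant. Lemma 12 and (3) give
$$
E(\hat r-r)^2\le9\eta^2r(1-r),\qquad E(\hat s-s)^2\le9\eta^2s(1-s).\tag{8}
$$
Let $K\ge1$ be a universal constant, fixed below. If $r\le K\eta^2$, then $r|\hat\theta-\theta|\le2K\eta^2$, and Markov's inequality applied to (8) finishes the proof. Assume $r>K\eta^2$.

Write $\xi=\hat\mu_P-\mu_P$ and $\zeta=\hat\mu_Q-\mu_Q$, and put
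$$
W_1=\min(1-r,\ 1-s+\sin\theta),\qquad W_2=\min(1-r,\ \cos\theta).
$$

**The area.** Let $a\wedge b=(a\otimes b-b\otimes a)/\sqrt2$. Then $A=\|\mu_P\wedge\mu_Q\|$, and $\hat A$ is the estimator of Lemma 12 for $Z=\hat\mu_P\wedge\hat\mu_Q$. The three terms of
$$
Z-EZ=\xi\wedge\mu_Q+\mu_P\wedge\zeta+\xi\wedge\zeta
$$
have zero cross-covariances. The map $a\mapsto a\wedge\mu_Q$ is $s\Pi$ followed by an isometry. Thus
$$
\|\operatorname{Cov}Z\|_{\rm HS}\le\eta^2s^2\|\Pi\Sigma_P\Pi\|_{\rm HS}+\eta^2r^2\|\Sigma_Q\|_{\rm HS}+2\eta^4\|\Sigma_P\|_{\rm HS}\|\Sigma_Q\|_{\rm HS}.
$$
Lemma 5, (2) and (3) give $\|\Pi\Sigma_P\Pi\|_{\rm HS}\lesssim rW_1$. For the other terms, use (3), $\eta^2\le r\le s$ and $1-s\le W_1$. We obtain
$$
E(\hat A-A)^2\lesssim\eta^2rs^2W_1.\tag{9}
$$

**The inner product.** The same decomposition gives
$$
E(\hat c-c)^2=\eta^2\langle\mu_Q,\Sigma_P\mu_Q\rangle+\eta^2\langle\mu_P,\Sigma_Q\mu_P\rangle+\eta^4\operatorname{tr}(\Sigma_P\Sigma_Q).
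$$
By (3), this is at most $15\eta^2rs^2(1-r)$.

There is also a second bound. The function $\mu_Q$ takes values in $[0,s]$ and has $P$-mean $c$, so its $P$-variance is at most $sc$. Likewise the $Q$-variance of $\mu_P$ is at most $rc$. Finally, $\operatorname{tr}(\Sigma_P\Sigma_Q)\le E\kappa(X,Y)^2\le c$. The sum is therefore at most $3\eta^2sc=3\eta^2rs^2\cos\theta$. Together,
$$
E(\hat c-c)^2\lesssim\eta^2rs^2W_2.\tag{10}
$$

**The angle.** With probability at least $3/4$, each of the four squared errors in (8)–(10) is at most 16 times its bound. On this event,
$$
\|(\hat c,\hat A)-(c,A)\|\le Crs/\sqrt K,
$$
with $C$ independent of $K$. Choose $K$ so that this is at most $rs/2$. Since $\|(c,A)\|=rs$, we get
$$
\tfrac12rs\,|\sin(\hat\theta-\theta)|\le|\hat A\cos\theta-\hat c\sin\theta|\le|\hat A-A|\cos\theta+|\hat c-c|\sin\theta.
$$
Both $W_1\cos^2\theta$ and $W_2\sin^2\theta$ are at most $W$. Hence $r|\hat\theta-\theta|\lesssim\eta\sqrt{rW}$. ∎

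### B.3 Detailed Proof of Lemma 7

**Step 1: Two atoms and a diffuse component.** Since $\kappa$ vanishes at infinity, there are $N$ points whose pairwise kernel values are at most $1/N$. Their uniform distribution $U_N$ satisfies $\|\mu_{U_N}\|^2\le2/N$.

Given $\psi\in(0,\pi/2)$, continuity supplies points $x_1,x_2$ with $\kappa(x_1,x_2)=\cos\psi$. For $\ell>0$ and $0\le\vartheta\le\psi$, put
$$
w_1=\ell\,\frac{\sin(\psi-\vartheta)}{\sin\psi},\qquad w_2=\ell\,\frac{\sin\vartheta}{\sin\psi}.
$$
The vector $w_1\Phi(x_1)+w_2\Phi(x_2)$ has length $\ell$ and polar angle $\vartheta$, measured from $\Phi(x_1)$. Moreover,
$$
w_1+w_2=\ell\,\frac{\cos(\vartheta-\psi/2)}{\cos(\psi/2)}\le\ell\big(1+\vartheta(\psi-\vartheta)\big),\qquad|\partial_\vartheta(w_1+w_2)|\le\ell.\tag{11}
$$
The first inequality uses $\cos(\vartheta-\psi/2)-\cos(\psi/2)=2\sin(\vartheta/2)\sin((\psi-\vartheta)/2)$.

When $w_1+w_2\le1$, define
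$$
R_N(\ell,\vartheta)=w_1\delta_{x_1}+w_2\delta_{x_2}+(1-w_1-w_2)U_N.
$$
Its embedding is within $\sqrt{2/N}$ of the vector above. For fixed $\psi$ and $N$, the Hellinger distance between two such mixtures is at most that between their weight vectors.

**Step 2: Exact profiles.** Fix an interior $G=(r,s,\theta)$ and $\eta>0$. We show that $G$ has a neighborhood whose points are attainable and pairwise $\eta$-linked.

Choose $\psi\in(\theta,\pi/2)$ with $r(1+\theta(\psi-\theta))<1$. For $g=(r_1,s_1,\theta_1)$ in a sufficiently small closed ball $V$ around $G$, the pairs
$$
\big(R_N(r_1,\theta_1),\,R_N(s_1,0)\big)
$$
are defined, and their weights vary by at most $\eta$ in Hellinger distance. Their profiles $T_N(g)$ are continuous in $g$ and converge uniformly to $g$.

For large $N$ and every $g^*$ in the concentric ball of half the radius, the map $g\mapsto g^*+g-T_N(g)$ sends $V$ into itself. Brouwer's theorem gives $g\in V$ with $T_N(g)=g^*$. This proves the claim, and with it the first assertion of the lemma.

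Call interior profiles $G,G'$ *nearly $\eta$-linked* if there are $\eta$-linked profiles $G_N,G_N'$ converging to $G,G'$. By the claim, such profiles satisfy
$$
|F(G)-F(G')|\le3\Lambda_F(\eta).\tag{12}
$$
No continuity of $F$ is needed.

**Step 3: Changing the norms.** Take $\psi=\theta$. The distributions $R_N(r,\theta)$ and $R_N(s,0)$ have weights $(0,r,1-r)$ and $(s,0,1-s)$.

Write $H(r,r_0)$ for the Hellinger distance between Bernoulli laws. It follows that interior profiles $(r,s,\theta)$ and $(r_0,s_0,\theta)$ are nearly $\eta$-linked whenever $H(r,r_0)\le\eta$ and $H(s,s_0)\le\eta$.

**Step 4: Changing the angle.** Let $G=(r,s,\theta)$ and $G'=(r,s,\theta')\in B(G,\eta)$ be interior, and suppose $1-u\ge100\eta^2$. We show that they are nearly $C\eta$-linked.

Assume $r\le s$. Let $\theta_-\le\theta_+$ be the two angles and put $\Delta=\theta_+-\theta_-$. The box condition $r\Delta\le\eta\sqrt{rW}+\eta^2$ implies
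$$
r\Delta\le0.11(1-r),\qquad r\Delta^2\le4\eta^2(W+\Delta).\tag{13}
$$
The first bound uses $W\le1-r$. For the second, note that either $r\Delta\le2\eta\sqrt{rW}$ or $r\Delta\le2\eta^2$.

Set
$$
a=\frac{1-s}{4}\Big(\frac\pi2-\theta_+\Big),\qquad p=a+\theta_+,
$$
$$
b=\frac14\min\Big\{\frac\pi2-\theta_+,\ \frac{1-r}{p}\Big\},\qquad q=b+\Delta,\qquad\psi=p+b.
$$
Then $\max(p,q)\le\psi<\pi/2$. Take
$$
Q=R_N(s,a),\qquad P_\pm=R_N(r,a+\theta_\pm).
$$
These are probability distributions. By (11), the atoms $x_1,x_2$ receive total weight at most $s(1+a\pi/2)\le s(2-s)\le1$ in $Q$. By (11) and (13), their total weight in $P_\pm$ is at most
$$
r(1+pq)\le r+\frac{1-r}{4}+\frac\pi2r\Delta\le1-\frac{1-r}{2}.
$$
The profiles of $(P_\pm,Q)$ converge to $(r,s,\theta_\pm)$.

Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max(x,y)$ to each of the three weights:
$$
H^2(P_-,P_+)\le\frac{r\Delta^2}{\sin\psi\sin q}+\frac{r\Delta^2}{\sin\psi\sin p}+\frac{2r^2\Delta^2}{1-r}\lesssim\frac{r\Delta^2}{\min(pq,\,1-r)}.
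$$
Our choices give
$$
p\ge\frac{1-s+\theta_+}{3},\qquad pq\ge\frac14\min\Big\{p\Big(\frac\pi2-\theta_-\Big),\ 1-r\Big\}.
$$
The numbers $1-s+\theta_+$ and $\pi/2-\theta_-$ sum to at least $\pi/2$, so their product is at least $\pi/4$ times their minimum. Each of them is at least $\max(W,\Delta)$. Also $1-r\ge W$, and (13) gives $\Delta=r\Delta+(1-r)\Delta\le2(1-r)$.

Thus $\min(pq,1-r)\gtrsim W+\Delta$. By (13), $H(P_-,P_+)\lesssim\eta$.

**Step 5: Joining interior profiles.** Let $G=(r,s,\theta)$ and $G'=(r',s',\theta')\in B(G,\eta)$ be interior. Any two attainable profiles are $\sqrt2$-linked, so we may assume $\eta\le1/20$. Put
$$
r_0=(1-100\eta^2)\min(r,r'),\qquad s_0=(1-100\eta^2)\min(s,s'),
$$
and let $G_1=(r_0,s_0,\theta)$ and $G_2=(r_0,s_0,\theta')$.

For $x,x'\ge0$, the bound $|x'-x|\le\eta\sqrt x+\eta^2$ implies $|\sqrt{x'}-\sqrt x|\le2\eta$. Applying this to $r$ and to $1-r$ gives $H(r,r')\lesssim\eta$. Since $H^2(x,x')\le2|x-x'|$, both $H(r,r_0)$ and $H(r',r_0)$ are $O(\eta)$. The same holds for $s$. Step 3 therefore applies to $(G,G_1)$ and to $(G_2,G')$, with radius $C\eta$.

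Decreasing the norms decreases $u$ and does not decrease $W$. Hence $G_2\in B(G_1,\eta)$, and Step 4 applies to $(G_1,G_2)$. Three uses of (12) give
$$
|F(G)-F(G')|\le9\Lambda_F(C\eta).
$$

**Step 6: Boundary profiles.** Given any pair $(P,Q)$, mix in a fraction $\varepsilon$ of a fixed pair with interior profile. The new norms are below one, and the new inner product is positive. The Gram determinant is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$, so it is nonzero for all small $\varepsilon>0$.

Thus every attainable profile is $\eta$-linked to interior profiles arbitrarily close to it. If $G'\in B(G,\eta)$, sufficiently close replacements satisfy the box condition with $2\eta$, by continuity. Step 5 and the two additional links give the bound $11\Lambda_F(C\eta)$. ∎

### B.4 Detailed Proof of Theorem 8

For every admissible kernel, Lemma 7 and Lemma 13(a,b) give
$$
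\Omega_F(\eta)\lesssim(1+\eta/h)\,\mathrm{gap}_F(m,\alpha)\qquad\text{for all }\eta>0.\tag{14}
$$
Taking $\eta=h$ proves the lower bound.

Now let $\kappa$ be an ordered mixture. The triple $\hat G$ is interior and hence attainable. By Lemma 6 and Lemma 13(c), there is a universal integer $J\ge1$ such that our procedure achieves
$$
\mathrm{gap}_F(m,\alpha)\le2\Omega_F(Jh).\tag{15}
$$
Apply (14) and then (15) with sample size $J^2m$, which replaces $h$ by $h/J$:
$$
\Omega_F(Jh)\lesssim(1+J^2)\,\mathrm{gap}_F(J^2m,\alpha)\le2(1+J^2)\,\Omega_F(h).
$$
Substituting this into (15) proves the upper bound. ∎

### B.5 Detailed Proof of Theorem 9

**Upper bounds.** In one block, put
$$
T=\langle\hat\mu_P-\hat\mu_Q,\ \hat\mu_P'-\hat\mu_Q'\rangle,\qquad\hat M=\sqrt{T_+}\le\sqrt2,
$$
and let $\hat\omega=\hat r(1-\hat r)+\hat s(1-\hat s)$. Write $\eta=n^{-1/2}$. Lemma 12, (3) and (8) need only admissibility. They give
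$$
E(\hat M-M)^2\le9\eta^2\omega,\qquad E(\hat\omega-\omega)^2\le18\eta^2\omega.
$$
NAMMD and its square root are Lipschitz functions of $(M,r,s)$ on $[0,\sqrt2]\times[0,1]^2$. Their upper bounds follow from Markov's inequality and Lemma 13(c).

For $D_\gamma$, put $z=\sqrt\omega$ and $\hat z=\sqrt{\hat\omega}$. If $z=0$, the estimates are exact. Otherwise, with probability at least $3/4$,
$$
|\hat M-M|\le C\eta z,\qquad|\hat z-z|\le|\hat\omega-\omega|/z\le C\eta.
$$
Let $f(x,z)=x/\sqrt{x^\gamma+z^2}$, with $f(0,z)=0$. For $x,z>0$,
$$
0\le\partial_xf\le1/z,\qquad|\partial_zf|\le x^{1-\gamma},\qquad0\le f\le x^{1-\gamma/2}.
$$
Replacing $M$ by $\hat M$ therefore changes $f$ by $O(\eta)$. Replacing $z$ by $\hat z$ then has no effect if $\hat M=0$, and otherwise changes $f$ by at most
$$
\min\{C\eta\hat M^{1-\gamma},\ \hat M^{1-\gamma/2}\}.
$$
For $\gamma\le1$ this is $O(\eta)$. For $\gamma\ge1$, splitting at $\hat M=\eta^{2/\gamma}$ shows that it is $O(\eta^{2/\gamma-1})$. Now use Lemma 13(c) and $\eta\le6h$.

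**Lower bounds.** Pairs of point masses attain every $M\in[0,\sqrt2)$. Comparing $M=0$ with $M=1$ gives $\Lambda_F(\sqrt2)\ge1/2$ for each discrepancy in the theorem. Lemma 13(a,b) then gives $\mathrm{gap}_F\gtrsim h$.

For $\gamma\ge1$, start with point masses at MMD distance $M>0$, so that $D_\gamma=M^{1-\gamma/2}$. Mix a fraction $\rho^2\in(0,1)$ of $U_N$ into both. Each distribution moves by at most $\sqrt2\rho$ in Hellinger distance. The new MMD is $(1-\rho^2)M$, and the new $\omega$ tends to $2\rho^2(1-\rho^2)$. The new discrepancy $D'_\gamma$ therefore satisfies
$$
\lim_{N\to\infty}D_\gamma'\le\frac{M}{\sqrt{M^\gamma+2\rho^2}}.\tag{16}
$$
Choose $\rho=h$ and $M=h^{2/\gamma}$. Then
$$
\Lambda_{D_\gamma}(\sqrt2h)\ge(1-3^{-1/2})\,h^{2/\gamma-1}.
$$
Lemma 13(a,b) completes the proof. ∎

### B.6 Detailed Proof of Theorem 10

Let $(P,Q)$ have profile $G$. If $M=0$, this is also the profile of $(P,P)$, so $F(G)=0$. Otherwise put $\eta=D_1(P,Q)>0$. We claim that the profile $(r,r,0)$ of $(P,P)$ lies in $B(G,C\eta)$.

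Put $a=u(1-v)$. Since $v-u\le M$,
$$
\omega=2a+(v-u)(u+1-v)\le2a+M.
$$
Hence $M^2=\eta^2(M+\omega)\le2\eta^2(M+a)$, which gives
$$
M\le2\eta^2+\eta\sqrt{2a}.\tag{17}
$$
The first box condition is trivial. The second follows from (17), because $|r-s|\le M$ and $a\le s(1-s)$.

For the third, note that $u\theta\le(\pi/2)\,u\sin\theta\le(\pi/2)M$. There are two cases.

- If $\cos\theta\ge1/2$, then $W\ge(1-v)/2$. So $a\le2uW$, and (17) suffices.
- If $\cos\theta<1/2$, then $a\le u\le2M$. So $M^2\le6\eta^2M$, that is, $M\le6\eta^2$.

This proves the claim. By (14),
$$
|F(P,Q)|\le\Omega_F(C\eta)\lesssim\big(1+D_1(P,Q)/h\big)\,\mathrm{gap}_F(m,\alpha).
$$
This is the first assertion. If $\mathrm{gap}_F\le Kh$, it gives $|F|\le CK(h+D_1)$. Let $m\to\infty$ along the given sample sizes. ∎

### B.7 Detailed Proof of Theorem 11

**Part 1.** Compute the statistic $T$ of Appendix B.5 with $n=\lceil30/\delta^2\rceil$. If $P=Q$, its law is symmetric, so $\Pr(T>0)\le1/2$.

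If $D_2\ge\delta$, then $\omega\le M^2/\delta^2$. In Lemma 12 we then have $\sigma\le3\omega/n\le M^2/10$, and Chebyshev's inequality gives $\Pr(T\le0)\le0.21$.

Use $\lceil32L\rceil$ independent blocks, and reject when at least $5/8$ of the statistics are positive. Hoeffding's inequality bounds both errors by $\alpha$.

**Part 2.** In (16), take $\gamma=2$ and $M=\epsilon\rho$. The point masses have $D_2=1$. For large $N$, the contaminated pair has $D_2<\epsilon$.

The two laws of the data are within $2m\rho^2$ in total variation. A level-$\alpha$ test therefore has power at most $\alpha+2m\rho^2$ at the point masses. Let $\rho\to0$. ∎

## Appendix C. Limitation Statement

Our lower bounds concern uniform finite-sample error control. They do not exclude tests that are valid only asymptotically for each fixed pair, which is the type-I guarantee considered by Zhou et al. Theorem 8 describes the hardest tolerance in an interval, and need not give the rate at one prescribed tolerance. The optimality of $D_1$ is among functions of the MMD and the two norms, for a fixed kernel. We have not optimized constants or run experiments.

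The upper bound of Theorem 8 is proved only for ordered mixtures, and Lemma 5 can fail without the ordering. On $\mathbb R^2$, take $\kappa(x,y)=\Psi(x-y)$ with
$$
\Psi(x)=\tfrac12\big(e^{-x_1^2-\varepsilon x_2^2}+e^{-\varepsilon x_1^2-x_2^2}\big).
$$
Let $Q=\delta_0$, and let $P$ be uniform on the points $(jN,0)$ and $(0,jN)$ for $1\le j\le N$. Letting $\varepsilon\to0$ and then $N\to\infty$ gives $s=1$, $r\to1/2$ and $\theta\to0$, while $\|\Pi\Gamma_P\Pi\|_{\rm HS}\to1/4$. Theorems 9–11 do not use Lemma 5.
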